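# The Information Bottleneck for Stable Variables to Within a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information bottleneck for $X=Y+A$, where $Y$ and $A$ are independent symmetric $\alpha$-stable scalars. Park, Fahs and Assaad found the best stable linear encoder for this model and proved that it is suboptimal for $\alpha<2$. We give an explicit formula that matches the unrestricted optimum to within an absolute number of nats, for all $\alpha$, all scales and all rates $R$. When $\alpha\to0$ with $\alpha R$ and the $\alpha$th power of the scale ratio fixed, we also find the constant term, so that the error tends to zero. In that limit, an encoder that adds uniform noise of signal-dependent width loses $o(1)$ nats, while stable linear encoders lose $\Theta(1/\alpha)$ nats. Finally, for $Y$ and $A$ independent scaled copies of a symmetric stable vector, we find the exact upper envelope of the normalized information curves over all indices, dimensions and laws.

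## I. Introduction

The information bottleneck (IB) [1] asks how much information about a relevant variable $Y$ can be kept by a representation $T$ that carries at most $R$ nats about an observation $X$. The answer, $\mathrm{OPT}(R)$, is known for few continuous sources. The main example is the Gaussian pair, for which a noisy linear map is optimal [2].

Park, Fahs and Assaad [3] recently considered the heavy-tailed model $X=Y+A$, with $Y$ and $A$ independent and symmetric $\alpha$-stable. They computed the curve $I_{\rm linear}(R)$ of the encoders $T=kX+N$ with stable noise $N$, and showed that these encoders violate the stationarity condition of the IB when $\alpha<2$. Their argument gives no quantitative lower bound on the loss. Their upper bound on it comes from $\mathrm{OPT}(R)\le I(X;Y)$.

A second converse comes from the strong data processing constant for sums of IID variables, found by Kamath and Nair [4] after work on maximal correlation in [5]. For this model it reads $\mathrm{OPT}(R)\le\lambda R$, where $\lambda$ is the $\alpha$th power of the ratio of the scales of $Y$ and $X$. The gap between $I_{\rm linear}$ and the smaller of the two converses can be of order $1/\alpha$, so it is unbounded as the tails become heavier.

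This raises two questions. Where in that gap does the optimum lie, and which encoder attains it? And how much can any encoder gain over the linear curve? We prove the following.

- For scalars, $\mathrm{OPT}(R)$ is within an absolute constant of $\alpha^{-1}F_\lambda(\alpha R)$, where $F_\lambda$ is given by exponential integrals (Theorem 1). The constant does not depend on $\alpha$, $\lambda$ or $R$. We do not compute its value.
- As $\alpha\to0$ with $\lambda$ and $\alpha R$ fixed, we determine $\mathrm{OPT}(R)$ up to $o(1)$ nats, and an explicit nonlinear encoder comes within $o(1)$ of the optimal curve (Theorem 2). Stable linear encoders then lose $\Theta(1/\alpha)$ nats (Corollary 1).
- For $Y$ and $A$ scaled copies of a stable vector in $\mathbb R^d$, we give a converse that is tight at every normalized rate when $\alpha$, $d$ and the law may vary (Theorem 3). It bounds the gain over the linear curve by a factor $e/(e-1)$ and by $d/(e\alpha)$ nats. Both constants are sharp over this class.

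Several ideas are borrowed. The limit law of stable variables of small index is due to Cressie [6]. Reading a signal as a string of digits to obtain a constant-gap result follows the deterministic approach of [7]. Comparisons with erasure channels and revealed indicator variables are standard in strong data processing [8], [9]. Our vector example is modeled on compressed sensing with generic matrices [10]. The step that yields the constant term in Theorem 2 is to show that every nearly optimal encoder, together with $Y$, asymptotically determines the revealed indicator.

## II. Preliminaries

Logarithms are natural, $\gamma_{\rm E}$ is Euler's constant, $z_\pm=\max\{\pm z,0\}$, and $E_1(x)=\int_x^\infty e^{-u}u^{-1}du$. The letter $C$ denotes absolute constants that may change from line to line.

### A. Information Bottleneck

An encoder is a variable $T$ such that $Y\to X\to T$ is a Markov chain and $I(X;T)<\infty$. The information curve

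$$\mathrm{OPT}(R)=\sup\{I(Y;T): I(X;T)\le R\}\tag{1}$$

is nondecreasing, and it is concave by time sharing. For a tradeoff parameter $\beta=1/\mu$, minimizing $I(X;T)-\beta I(Y;T)$ is the same as maximizing

$$\mathcal G_\mu(T)=I(Y;T)-\mu I(X;T).\tag{2}$$

We write $\mathcal G^*_\mu=\sup_T\mathcal G_\mu(T)$. If $\mathcal G_\mu(T)\ge\mathcal G_\mu^*-\epsilon$, then $I(Y;T)\ge \mathrm{OPT}(I(X;T))-\epsilon$. The information density of a pair is $\imath(X;Y)=\log\frac{dP_{XY}}{d(P_X\times P_Y)}(X,Y)$.

### B. Symmetric $\alpha$-Stable Laws

We write $Z\sim S\alpha S(\gamma)$ if $\mathbb Ee^{i\theta Z}=e^{-\gamma^\alpha|\theta|^\alpha}$, where $0<\alpha\le2$. We use three standard facts [11], [12].

First, such a variable is a scale mixture of centered Gaussians. Its density is therefore positive, even and nonincreasing in $|x|$. Second, for $\gamma=1$ and $\alpha<1$,

$$\mathbb E|Z|^s=\frac{\Gamma(1-s/\alpha)}{\Gamma(1-s)\cos(\pi s/2)},\qquad -1<\Re s<\alpha.\tag{3}$$

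Third, let $\mathbf Z$ be a symmetric $\alpha$-stable vector in $\mathbb R^d$ that is *nondegenerate*, meaning not supported on a proper subspace. It has a bounded density and a finite logarithmic moment, hence finite differential entropy. There is a Lévy process with $\mathbf L_t\overset d=t^{1/\alpha}\mathbf Z$.

## III. Main Results

### A. Additive Stable Noise Model

Let $X=Y+A$, with $Y\sim S\alpha S(\gamma_Y)$ and $A\sim S\alpha S(\gamma_A)$ independent. Then $X\sim S\alpha S(\gamma_X)$ with $\gamma_X^\alpha=\gamma_Y^\alpha+\gamma_A^\alpha$. Put

$$\lambda=(\gamma_Y/\gamma_X)^\alpha\in(0,1),\qquad\bar\lambda=1-\lambda.$$

In the notation of [3], $\lambda=\rho^\alpha$. A common rescaling of $X$ and $Y$ does not change the problem, so **we normalize $\gamma_X=e^{\gamma_{\rm E}}$**. The linear curve of [3] is

$$I_{\rm linear}(R)=\frac1\alpha F^{\rm lin}_\lambda(\alpha R),\qquad F^{\rm lin}_\lambda(r)=-\log(\bar\lambda+\lambda e^{-r}).\tag{4}$$

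The bound $\mathrm{OPT}(R)\le\lambda R$ is contained in Theorem 3, whose proof does not use Theorems 1 and 2. It places the supergradients of $\mathrm{OPT}$ at any $R>0$ in $[0,\lambda]$. Since $\mathcal G^*_\mu$ is continuous on that interval,

$$\mathrm{OPT}(R)=\inf_{0<\mu<\lambda}\,[\mathcal G^*_\mu+\mu R],\qquad R>0.\tag{5}$$

### B. The Heavy-Tail Information Curve

Throughout, $\mu\in(0,\lambda)$ and $\tau\in(0,\infty)$ are linked by

$$\mu=\lambda e^{-\bar\lambda\tau},\qquad\text{that is,}\qquad\tau=\frac{\log(\beta\lambda)}{1-\lambda}.\tag{6}$$

Define $F_\lambda$ parametrically by $F_\lambda(r_\tau)=f_\tau$, where

$$r_\tau=\gamma_{\rm E}+\log\tau+e^\tau E_1(\tau),\qquad f_\tau=\log\frac1{\bar\lambda}+e^{\lambda\tau}E_1(\tau)-E_1(\bar\lambda\tau).\tag{7}$$

Both functions vanish as $\tau\to0$. Also $dr_\tau/d\tau=e^\tau E_1(\tau)$ and $df_\tau/d\tau=\mu\,dr_\tau/d\tau$. Hence $F_\lambda$ is strictly concave on $(0,\infty)$, with slope $\mu$ at $r_\tau$. Put

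$$\Lambda(\mu)=f_\tau-\mu r_\tau,\qquad Q(\mu)=(1-\mu)\log\frac1{\bar\lambda}-\Lambda(\mu).\tag{8}$$

Then $\Lambda$ is strictly convex and $F_\lambda(r)=\min_{0<\mu<\lambda}[\Lambda(\mu)+\mu r]$. Property 3 in Appendix A shows that $|Q|<1$.

Our encoder is

$$T_\tau=X+\Delta(X)\,U,\qquad\Delta(x)=(|x|^{-\alpha}+\tau)^{-1/\alpha},\tag{9}$$

where $\Delta(0)=0$ and $U$ is uniform on $[-1,1]$ and independent of $(X,Y)$.

**Remark 1.** The following picture motivates (6)–(9), although no proof relies on it. Assign the level $s$ to the magnitude $s^{-1/\alpha}$. For small $\alpha$, the leading digits of $Y$ and $A$ lie at nearly exponential levels $S_Y$ and $S_A$, of rates $\lambda$ and $\bar\lambda$. The digits of $X$ begin at $S=\min\{S_Y,S_A\}$ and agree with those of $Y$ until level $S_A$. A digit at level $S+u$ is thus relevant with probability $\lambda e^{-\bar\lambda u}$. It is worth its price $\mu$ exactly when $u<\tau$, and the noise in (9) erases the digits beyond that point.

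### C. The Optimum to Within a Constant

**Theorem 1 (Constant gap).** *There is an absolute constant $C$ such that, for all $0<\alpha\le2$, $0<\lambda<1$ and $R>0$,*

$$\Big|\mathrm{OPT}(R)-\frac1\alpha F_\lambda(\alpha R)\Big|\le C.\tag{10}$$

*If $\alpha\le1/4$, then also $I(Y;T_\tau)\ge\mathrm{OPT}(I(X;T_\tau))-C$ for every $\tau>0$.*

The proof works with the variables

$$V_X=-\alpha\log|X|,\quad V_Y=-\alpha\log|Y|,\quad V_A=-\alpha\log|A|,\quad D=V_A-V_X.$$

Let $g_\alpha$ be the density of $V_X$. The variables $\tilde V_Y=V_Y+\log\lambda$ and $\tilde V_A=V_A+\log\bar\lambda$ are independent, and each has density $g_\alpha$. Since $p_X(x)=\frac{\alpha}{2|x|}g_\alpha(-\alpha\log|x|)$, and similarly for $A$,

$$\imath(X;Y)=\log\frac{p_A(A)}{p_X(X)}=\frac D\alpha+\log g_\alpha(\tilde V_A)-\log g_\alpha(V_X).\tag{11}$$

Given $X=x\ne0$, the distribution function of $D$ is continuous and strictly increasing. There is therefore a unique $q(x)$ with $\mathbb P(D>q(x)\mid X=x)=\mu$. Define

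$$J=\mathbf 1\{D>q(X)\},\qquad\pi(Y)=\mathbb E[J\mid Y].$$

The indicator $J$ marks the event that $A$ is small relative to $X$. By construction, it is independent of $X$.

*Proof of Theorem 1.* Suppose first that $\alpha\le1/4$. Lemma 1 in Appendix B gives

$$\mathcal G_\mu(T_\tau)\ge\frac{\Lambda(\mu)}\alpha-Q(\mu)-\mathbb E\big[(1+\tau e^{-V_X})^{-2/\alpha}\big]-\varepsilon(\alpha).\tag{12}$$

Here $\varepsilon$ is a bounded function of $\alpha$ alone, and $\varepsilon(\alpha)\to0$ as $\alpha\to0$. In the other direction, Lemmas 2 and 3 give, for every encoder $T$,

$$\mathcal G_\mu(T)\le\mathbb E[(1-J)\,\imath(X;Y)]+\mathbb E[\pi\log\pi]+H(J\mid Y,T),\tag{13}$$

$$\mathbb E[(1-J)D]\le\Lambda(\mu)+C\alpha^2\log(1/\alpha).\tag{14}$$

The last two terms of (13) sum to at most $\log2$. The last two terms of (11) are bounded in $L^1$ by Property 2(b). Therefore, for all $\mu\in(0,\lambda)$,

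$$\frac{\Lambda(\mu)}\alpha-C\le\mathcal G_\mu(T_\tau)\le\mathcal G^*_\mu\le\frac{\Lambda(\mu)}\alpha+C.\tag{15}$$

This proves the claim about $T_\tau$. Substituting (15) into (5) proves (10) for $\alpha\le1/4$.

By Theorem 3, $\alpha\,\mathrm{OPT}(r/\alpha)$ lies in $[F^{\rm lin}_\lambda(r),F^{\rm lin}_\lambda(r)+1/e]$ for every $\alpha$. Letting $\alpha\to0$ shows that $F_\lambda(r)$ lies in the same interval. For $\alpha>1/4$, the left side of (10) is thus at most $4/e$. ∎

### D. The Constant Term

**Theorem 2 (Vanishing gap).** *Fix $\lambda\in(0,1)$ and $\tau>0$, and let $\mu$ be given by (6). As $\alpha\to0$,*

$$\mathcal G^*_\mu=\frac{\Lambda(\mu)}\alpha-Q(\mu)+o(1),\qquad\mathcal G_\mu(T_\tau)=\mathcal G_\mu^*-o(1),\tag{16}$$

*and*

$$\mathrm{OPT}\Big(\frac{r_\tau}\alpha\Big)=\frac{f_\tau}\alpha-Q(\mu)+o(1).\tag{17}$$

*Proof.* The laws of $V_X$ are tight, so the expectation in (12) tends to zero, uniformly for $\tau$ bounded away from zero. This gives the lower bound in (16).

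For the upper bound, let $S_Y$ and $S_A$ be independent exponential variables of rates $\lambda$ and $\bar\lambda$. Set

$$S=\min\{S_Y,S_A\},\qquad J_0=\mathbf 1\{S_A>S_Y+\tau\},\qquad K=\min\{S_A,S_Y+\tau\}.\tag{18}$$

For each $\alpha$, apply (13) to an encoder with $\mathcal G_\mu(T)\ge\mathcal G^*_\mu-\alpha$. By (15) and Lemma 5, $H(J\mid Y,T)\to0$.

Insert (11) into (13). By (14), the term $D/\alpha$ contributes at most $\Lambda(\mu)/\alpha+o(1)$. By Property 1, $\log g_\alpha(v)\to v-e^v$ locally uniformly. Together with Lemma 4 and the second-moment bound in Property 2(b), this gives

$$\begin{aligned}
\mathbb E[(1-J)\log g_\alpha(\tilde V_A)]&\to\mathbb E[(1-J_0)(\log(\bar\lambda S_A)-\bar\lambda S_A)],\\
-\mathbb E[(1-J)\log g_\alpha(V_X)]=(1-\mu)h(V_X)&\to(1-\mu)(1+\gamma_{\rm E}),\\
\mathbb E[\pi\log\pi]&\to-\mathbb E[J_0\,\bar\lambda(S_Y+\tau)].
\end{aligned}$$

By Property 3, the three limits add up to

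$$\mathbb E[(1-J_0)\log(\bar\lambda S_A)]-\bar\lambda\,\mathbb EK+(1-\mu)(1+\gamma_{\rm E})=-Q(\mu).$$

This proves (16). By (5), it also proves the upper bound in (17).

For the lower bound in (17), choose $\mu_\alpha$ that attains the infimum in (5) at $R=r_\tau/\alpha$ to within $\alpha$. By (15), $\Lambda(\mu_\alpha)+\mu_\alpha r_\tau\le f_\tau+C\alpha$. Strict convexity of $\Lambda$ then forces $\mu_\alpha\to\mu$. Applying (12) at $\mu_\alpha$ gives

$$\mathrm{OPT}(r_\tau/\alpha)\ge\frac{\Lambda(\mu_\alpha)+\mu_\alpha r_\tau}\alpha-Q(\mu_\alpha)-o(1)\ge\frac{f_\tau}\alpha-Q(\mu)-o(1).\qquad∎$$

For example, take $\lambda=1/2$ and $\tau=1$, and round all coefficients to three decimals. At rate $1.174/\alpha$, the linear encoder keeps $0.424/\alpha$ nats and the upper bound used in [3] is $0.693/\alpha$. The optimum is $0.495/\alpha-0.344+o(1)$.

## IV. The Largest Gain over Stable Linear Encoders

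We now allow vectors. Let $\mathbf Y=\lambda^{1/\alpha}\mathbf Z_1$, $\mathbf A=\bar\lambda^{1/\alpha}\mathbf Z_2$ and $\mathbf X=\mathbf Y+\mathbf A$, where the $\mathbf Z_i$ are independent copies of a nondegenerate symmetric $\alpha$-stable vector $\mathbf Z$ in $\mathbb R^d$. The linear benchmark is $\mathbf T=k\mathbf X+\mathbf Z_3$ with scalar $k$. The scaling computation of [3] gives its curve as $I_{\rm linear}(R)=\frac d\alpha F^{\rm lin}_\lambda(\alpha R/d)$.

Define

$$F^{\rm up}_\lambda(r)=\begin{cases}\lambda r,&0\le r\le1,\\ r-\bar\lambda e^{r-1},&1\le r\le1+\log(1/\bar\lambda),\\ \log(1/\bar\lambda),&r\ge1+\log(1/\bar\lambda).\end{cases}$$

The first and last pieces are the two converses recalled in the Introduction. The next theorem adds the middle piece and shows that all three are tight.

**Theorem 3 (Sharp envelope).** *Fix $\lambda\in(0,1)$ and $r>0$.*

*(a) For every $\alpha\in(0,2]$, every $d\ge1$ and every nondegenerate $\mathbf Z$,*

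$$F^{\rm lin}_\lambda(r)\le\frac\alpha d\,\mathrm{OPT}\Big(\frac{dr}\alpha\Big)\le F^{\rm up}_\lambda(r).\tag{19}$$

*(b) The supremum of the middle term over $\alpha$, $d$ and $\mathbf Z$ equals $F^{\rm up}_\lambda(r)$.*

*(c) For all these sources and all rates,*

$$\mathrm{OPT}(R)\le\frac e{e-1}\,I_{\rm linear}(R),\qquad\mathrm{OPT}(R)\le I_{\rm linear}(R)+\frac d{e\alpha}.$$

*Neither $e/(e-1)$ nor $1/e$ can be lowered uniformly over $\lambda$, $R$, $\alpha$, $d$ and $\mathbf Z$.*

The lower bound in (19) is attained by Gaussian sources [2].

*Proof.* Let $\varphi(c)=\int_0^c\min\{1,1/y\}\,dy$. This equals $c$ for $c\le1$ and $1+\log c$ for $c\ge1$. With $c_r=\varphi^{-1}(r)$,

$$F^{\rm up}_\lambda(r)=\varphi(c_r)-\varphi(\bar\lambda c_r)=\int_0^\lambda\min\Big\{c_r,\frac1{1-t}\Big\}dt.\tag{20}$$

**(a)** Only the upper bound needs proof. Realize $(\mathbf Y,\mathbf X)$ as $(\mathbf L_\lambda,\mathbf L_1)$. Let $T$ be an encoder of $\mathbf L_1$ of rate at most $dr/\alpha$, and put $\phi(t)=\frac\alpha dI(\mathbf L_t;T)\le r$.

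We first show that $\phi$ is convex, which is the mechanism behind [4]. For $t+\delta<1$, let $\mathbf W=\mathbf L_1-\mathbf L_{1-\delta}$. The Markov property and the exchangeability of increments give

$$\tfrac d\alpha[\phi(t+\delta)-\phi(t)]=I(\mathbf L_{t+\delta}-\mathbf L_t;T\mid\mathbf L_t)=I(\mathbf W;T\mid\mathbf L_t)=I(\mathbf W;T,\mathbf L_t).$$

For $s<t$, $\mathbf L_s$ is conditionally independent of $(\mathbf W,T)$ given $\mathbf L_t$. Thus $I(\mathbf W;T,\mathbf L_s)\le I(\mathbf W;T,\mathbf L_t)$, so the increments of $\phi$ are nondecreasing in $t$. Data processing and scaling also give

$$I(\mathbf W;T\mid\mathbf L_t)\le I(\mathbf W;\mathbf L_1\mid\mathbf L_t)=\frac d\alpha\log\frac{1-t}{1-t-\delta}.$$

Hence $\phi$ is continuous and convex on $[0,1)$, with $\phi(0)=0$ and right derivative $0\le\phi'(t)\le1/(1-t)$.

If $\phi'(\lambda)\le c_r$, integrating $\phi'$ over $[0,\lambda]$ and using (20) gives $\phi(\lambda)\le F^{\rm up}_\lambda(r)$. Otherwise $\phi'>c_r$ on $[\lambda,1)$, and

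$$\phi(\lambda)\le r-\bar\lambda c_r\le\varphi(c_r)-\varphi(\bar\lambda c_r)=F_\lambda^{\rm up}(r).$$

**(b)** Let $n=d^2$ and $\mathbf v_j=(1,j,\dots,j^{d-1})^{\mathsf T}$ for $1\le j\le n$. Any $d$ of these vectors are linearly independent. Take $\mathbf Z=\sum_{j=1}^n\xi_j\mathbf v_j$, with the $\xi_j$ IID $S\alpha S(e^{\gamma_{\rm E}})$.

Use the encoder $\mathbf T=c^{1/\alpha}\mathbf X+\mathbf N$, where $\mathbf N$ is an independent standard *Gaussian* vector. If $\Phi(c)=I(\mathbf X;\mathbf T)$, then scaling gives $I(\mathbf Y;\mathbf T)=\Phi(c)-\Phi(\bar\lambda c)$. We evaluate $\Phi(c)$ as $\alpha\to0$ with $c$ and $d$ fixed. For this purpose we may take $\mathbf X=\mathbf Z$.

Write $\xi_j=\sigma_jG_j$, with $\sigma_j>0$ independent of the standard Gaussian $G_j$. Then $\Phi(c)=I(\boldsymbol\sigma;\mathbf T)+I(\mathbf X;\mathbf T\mid\boldsymbol\sigma)$. By Property 2(b),

$$0\le I(\boldsymbol\sigma;\mathbf T)\le nI(\sigma_1;\xi_1)=n\big[h(\xi_1)-\mathbb E\log|\xi_1|+\mathbb E\log|G_1|-h(G_1)\big]\le n\Big(\log\frac1\alpha+C\Big).$$

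Given $\boldsymbol\sigma$, the vector $\mathbf X$ is Gaussian. The Cauchy–Binet formula gives

$$I(\mathbf X;\mathbf T\mid\boldsymbol\sigma)=\frac12\mathbb E\log\det\Big(\mathrm I+c^{2/\alpha}\sum_j\sigma_j^2\mathbf v_j\mathbf v_j^{\mathsf T}\Big)=\frac12\mathbb E\log\sum_{|\mathcal B|\le d}w_{\mathcal B}\prod_{j\in\mathcal B}c^{2/\alpha}\sigma_j^2.$$

Here $w_{\mathcal B}>0$ is the Gram determinant of $(\mathbf v_j)_{j\in\mathcal B}$, and $w_\emptyset=1$. The logarithm of the sum differs from that of the largest product by an amount bounded in terms of $d$ alone.

Now $\alpha\log\sigma_j=\alpha\log|\xi_j|-\alpha\log|G_j|$. Hence Property 1 gives, with $S_1,\dots,S_n$ IID standard exponential,

$$\lim_{\alpha\to0}\alpha\Phi(c)=\mathbb E\max_{|\mathcal B|\le d}\sum_{j\in\mathcal B}\log\frac c{S_j}=\int_0^c\mathbb E\min\{\nu(s),d\}\,\frac{ds}s,$$

where $\nu(s)=\#\{j:S_j\le s\}$. Taking $c=x/d$,

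$$\lim_{\alpha\to0}\frac\alpha d\Phi\Big(\frac xd\Big)=\int_0^x\mathbb E\min\Big\{\frac{\nu(y/d)}d,1\Big\}\frac{dy}y.$$

The count $\nu(y/d)$ is binomial with parameters $d^2$ and $1-e^{-y/d}$. So $\nu(y/d)/d$ has mean at most $y$ and tends to $y$ in probability as $d\to\infty$. By dominated convergence, the integral tends to $\varphi(x)$.

For $x<c_r$, the rate constraint therefore holds when $d$ is large and then $\alpha$ is small. The normalized relevant information approaches $\varphi(x)-\varphi(\bar\lambda x)$. Letting $x\uparrow c_r$ proves (b).

**(c)** With $s=e^r-1$, we have $F^{\rm lin}_\lambda(r)=\int_0^\lambda(1/s+1-t)^{-1}dt$. In view of (20), the first bound follows from

$$\frac1s+1-t\le\frac e{e-1}\max\Big\{\frac1{c_r},1-t\Big\}.$$

For $r\ge1$, this holds because $s=ec_r-1\ge(e-1)c_r$. For $r\le1$, it holds because $1/s+1=(1-e^{-r})^{-1}\le\frac e{(e-1)r}$.

For the second bound, put $x=\bar\lambda c_r$. Since $s\le ec_r$,

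$$F^{\rm up}_\lambda(r)-F^{\rm lin}_\lambda(r)=\log(1+\bar\lambda s)-\varphi(x)\le\log(1+ex)-\varphi(x)\le\frac1e,$$

where the last maximum is attained at $x=1-1/e$.

The ratio $F_\lambda^{\rm up}/F_\lambda^{\rm lin}$ tends to $e/(e-1)$ at $r=1$ as $\lambda\to0$. The difference tends to $1/e$ as $\lambda\to1$ with $x=1-1/e$. By (b), both constants are sharp. ∎

For scalars, Theorem 1 locates the loss inside this envelope.

**Corollary 1.** *For all $\lambda\in(0,1)$ and $r>0$, $F_\lambda(r)>F^{\rm lin}_\lambda(r)$. Hence scalar stable linear encoders lose $\Theta(1/\alpha)$ nats at rate $r/\alpha$ as $\alpha\to0$ with $\lambda$ and $r$ fixed. Moreover, for $d=1$,*

$$\sup_{\lambda,R}\,[\mathrm{OPT}(R)-I_{\rm linear}(R)]=\frac\kappa\alpha+O(1),\qquad\kappa:=\sup_{\lambda,r}\,[F_\lambda(r)-F_\lambda^{\rm lin}(r)]\in\Big(0.226,\frac1e\Big].$$

*Proof.* Let $S_N$ be exponential with mean $e^r-1$ and independent of $(S_Y,S_A)$. Put $\Theta=(S_N-S)_+$. An exponential variable of rate $b$ has mean logarithm $-\gamma_{\rm E}-\log b$. With Property 3, this gives

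$$r=\mathbb E\log\frac{S_N}{\min\{S,S_N\}}=\mathbb E\int_0^\Theta\frac{du}{S+u},$$

$$F^{\rm lin}_\lambda(r)=\mathbb E\log\frac{\min\{S_A,S_N\}}{\min\{S,S_N\}}=\mathbb E\int_0^\Theta\frac{\lambda e^{-\bar\lambda u}}{S+u}\,du.$$

Choose $\tau$ with $r_\tau=r$. The integral $\int_0^\theta(\lambda e^{-\bar\lambda u}-\mu)(S+u)^{-1}du$ is maximal only at $\theta=\tau$, and $\Theta\ne\tau$ almost surely. Hence $F^{\rm lin}_\lambda(r)-\mu r<f_\tau-\mu r$.

The asymptotic statements follow from Theorem 1, whose proof also shows $\kappa\le1/e$. Finally, take $\tau=1/\bar\lambda$ and let $\lambda\to1$ in (4) and (7). This gives $\kappa\ge\log(1+e^{-\gamma_{\rm E}})-E_1(1)=0.2262\ldots$ ∎

**Remark 2.** Corollary 1 is consistent with the large-rate optimality proved in [3], where $\alpha$ is fixed and $R\to\infty$. It shows that this optimality is not uniform in $\alpha$. As for ratios, taking $\tau=1$ and $\lambda\to0$ gives

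$$\frac{F^{\rm lin}_\lambda(r_1)}{F_\lambda(r_1)}\to\frac{1-e^{-r_1}}{1-e^{-1}+E_1(1)}=0.811\ldots$$

The infimum of $I_{\rm linear}/\mathrm{OPT}$ over scalar problems therefore lies between $1-1/e$ and $0.812$.

## V. Conclusion

We determined the scalar stable information curve to within an absolute constant, and to within $o(1)$ nats as $\alpha\to0$ with $\lambda$ and $\alpha R$ fixed. In that limit, noise of signal-dependent width is asymptotically optimal and the loss of stable linear encoders is unbounded. Over all indices and all vector sources of Section IV, the upper envelope of the normalized curves is exactly $F^{\rm up}_\lambda$.

The exact scalar curve at a fixed $\alpha<2$ is not determined here. We also leave open whether $\mathrm{OPT}(R)\le\alpha^{-1}F_\lambda(\alpha R)$ holds for every scalar source. That inequality would identify the best scalar ratio in Remark 2.

## Appendix A: Stable Laws of Small Index

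In both appendices, $0<\alpha\le1/4$. Let $g_0(v)=e^{v-e^v}$ be the density of the logarithm of a standard exponential variable, and let $\omega(v)=\min\{e^{v/2},e^{-2v}\}$. The first property is a quantitative form of Cressie's limit [6]. Our normalization of $\gamma_X$ removes the error term of order $\alpha$.

**Property 1.** *We have $|g_\alpha-g_0|\le C\alpha^2\omega$ and $g_\alpha+|g_\alpha'|\le C\omega$. The second bound also holds for $g_0$.*

*Proof.* By (3), for $-1<\Re z<1/\alpha$,

$$\mathbb Ee^{zV_X}=\Gamma(1+z)\,m(\alpha z),\qquad m(w)=\frac{e^{-\gamma_{\rm E}w}}{\Gamma(1+w)\cos(\pi w/2)}.$$

The function $m$ is holomorphic on $|\Re w|<1$. By Stirling's formula, it is bounded on $|\Re w|\le1/2$. Since $m(0)=1$ and $m'(0)=0$, we have $|m(w)-1|\le C|w|^2$ on that strip.

For $c\in\{-1/2,2\}$, Fourier inversion gives

$$g_\alpha(v)=\frac1{2\pi}\int_{\mathbb R}e^{-zv}\,\Gamma(1+z)\,m(\alpha z)\,dt,\qquad z=c+it.$$

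The same formula holds at $\alpha=0$. The bounds follow because $\Gamma(1+z)$ decays exponentially in $|t|$. ∎

**Property 2.**

*(a) Suppose $|\psi(v,w)-b|\le1+|v|+|w|+e^w$ for some constant $b$. Replacing the density $g_\alpha$ by $g_0$ changes $\mathbb E\psi(\tilde V_Y,\tilde V_A)$ by at most $C\alpha^2$. The same holds for the mean of a 1-Lipschitz function of $V_X$.*

*(b) We have $\mathbb E\log^2g_\alpha(V_X)\le C$, $\mathbb E\log|X|=\gamma_{\rm E}/\alpha$ and*

$$h(X)=\log\frac2\alpha+\frac{\gamma_{\rm E}}\alpha+h(V_X).$$

*Moreover, $h(V_X)\to1+\gamma_{\rm E}$ as $\alpha\to0$.*

*(c) For fixed $\lambda$, the vectors $(V_Y,V_A,V_X)$ are uniformly integrable. They converge in law to $(\log S_Y,\log S_A,\log S)$ as $\alpha\to0$.*

*Proof.* For (a), integrate the bound of Property 1.

For (b), the transform above gives $\mathbb EV_X=-\gamma_{\rm E}$, and the formula for $h(X)$ is a change of variables. The other claims follow from $g_\alpha(1+\log^2g_\alpha)\le C\sqrt\omega$, dominated convergence and $-\int g_0\log g_0=1+\gamma_{\rm E}$.

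For (c), the density of $V_A$ is bounded, so $|V_Y-V_A|\ge\alpha\log2$ outside an event of probability at most $C\alpha$. When this inequality holds, $|X|$ is within a factor $2$ of $\max\{|Y|,|A|\}$. Hence $V_X-\min\{V_Y,V_A\}\to0$ in probability. Property 1 gives the rest. ∎

**Property 3.** *In the model (18), $S$ is standard exponential and independent of $S_A-S$, and $\mathbb P(S_A-S>u)=\lambda e^{-\bar\lambda u}$ for $u\ge0$. Moreover,*

$$r_\tau=\mathbb E\log\frac{S+\tau}S=\mathbb E\int_0^\tau\frac{du}{S+u},\qquad f_\tau=\mathbb E\log\frac KS=\mathbb E\int_0^\tau\frac{\lambda e^{-\bar\lambda u}}{S+u}\,du,$$

$$\mathbb EJ_0=\mu,\qquad\bar\lambda\,\mathbb EK=1-\mu,\qquad\mathbb E[(1-J_0)\log(\bar\lambda S_A)]=-Q(\mu)-(1-\mu)\gamma_{\rm E},$$

*and $|Q(\mu)|<1$.*

*Proof.* Direct integration gives $\mathbb P(S>s,\,S_A-S>u)=e^{-s}\lambda e^{-\bar\lambda u}$. Note that $J_0=\mathbf 1\{S_A-S>\tau\}$ and $K=\min\{S_A,S+\tau\}$. This gives $\mathbb EJ_0=\mu$ and the two integral representations. They agree with (7) because $\mathbb E(S+u)^{-1}=e^uE_1(u)$.

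Conditioning on $S_Y$ gives $\bar\lambda\,\mathbb EK=\mathbb P(J_0=0)$. Since $J_0$ is independent of $S$,

$$\Lambda(\mu)=\mathbb E\Big[(1-J_0)\log\frac{S_A}S\Big]=\mathbb E[(1-J_0)\log(\bar\lambda S_A)]+(1-\mu)\Big(\log\frac1{\bar\lambda}+\gamma_{\rm E}\Big).$$

This is the last identity. It says that $Q(\mu)=\mathrm{Cov}(J_0,\log S_A)$. The two variances are at most $1/4$ and $2$, so $|Q(\mu)|<1$. ∎

## Appendix B: Technical Lemmas

**Lemma 1 (Performance of $T_\tau$).** *Inequality (12) holds for all $\lambda\in(0,1)$ and $\tau>0$.*

*Proof.* Write $T=T_\tau$. Since $|T|\le2|X|$, we have $h(T)<\infty$, and $h(T\mid X)=\mathbb E\log2\Delta(X)$ is finite. Thus

$$\mathcal G_\mu(T)=(1-\mu)h(T)+\mu h(T\mid X)-h(T\mid Y).\tag{21}$$

*The first two terms.* We have $|\Delta'(x)|=(1+\tau|x|^\alpha)^{-1-1/\alpha}\le1$. So $x\mapsto x+u\Delta(x)$ is an increasing bi-Lipschitz map for $|u|<1$. The power series of the logarithm gives $\mathbb E\log(1+bU)\ge-b^2$ for $|b|\le1$. Hence

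$$h(T)\ge h(T\mid U)=h(X)+\mathbb E\log(1+U\Delta'(X))\ge h(X)-\mathbb E\big[(1+\tau e^{-V_X})^{-2/\alpha}\big].\tag{22}$$

The map $v\mapsto\log(e^v+\tau)$ is 1-Lipschitz. Properties 2(a) and 3 therefore give

$$h(T\mid X)\ge\log2-\frac{r_\tau-\gamma_{\rm E}}\alpha-C\alpha.\tag{23}$$

*A reference density for the third term.* Let $\delta=\Delta(Y)$ and $M=T-Y=A+U\Delta(X)$. Given $Y$, define the probability density

$$p_*(z)=\begin{cases}\dfrac1{2\delta}\,e^{-\bar\lambda\delta^{-\alpha}},&|z|\le\delta,\\[2mm]\dfrac{\alpha\bar\lambda}2\,|z|^{-1-\alpha}e^{-\bar\lambda|z|^{-\alpha}},&|z|>\delta.\end{cases}$$

Then $h(T\mid Y)\le-\mathbb E\log p_*(M)$. With $W=\max\{|M|,\delta\}$ and $B=\mathbf 1\{|M|>\delta\}$,

$$-\log p_*(M)=\log2W+\bar\lambda W^{-\alpha}-B\log(\alpha\bar\lambda W^{-\alpha}).\tag{24}$$

The same formula gives $-\log p_*(A)$ in terms of $W_0=\max\{|A|,\delta\}$ and $B_0=\mathbf 1\{|A|>\delta\}$.

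*Replacing $M$ by $A$.* Put $\eta=\min\{|A|/\delta,\ \delta/|A|\}=e^{-|V_A+\alpha\log\delta|/\alpha}$. The variable $V_A$ has a bounded density and is independent of $\delta$, so $\mathbb E\eta\le C\alpha$. Also $\Delta(X)\le\delta+|A|$, because $\Delta$ is 1-Lipschitz.

Let $\mathbb E_U$ and $\mathbb P_U$ average over $U$ only. For every $t>0$,

$$\mathbb P_U(|M|\le t|A|)\le2t.\tag{25}$$

Indeed, for $t<1/2$ the event is empty unless $\Delta(X)\ge|A|/2$, and its probability is at most $t|A|/\Delta(X)$. We now treat the three terms of (24).

1. Always $W\le\delta+2|A|\le3W_0$. Also $\mathbb E_U|M|\le\max\{|A|,\Delta(X)\}$, so $\mathbb E_UW\le|A|+2\delta$. Together these give $\mathbb E_UW\le(1+2\eta)W_0$. By Jensen's inequality, $\mathbb E\log W\le\mathbb E\log W_0+C\alpha$.

2. For $t\le1$, we have $\mathbb P_U(W<tW_0)\le2t$: the event is empty if $W_0=\delta$, and otherwise (25) applies. Hence $\mathbb E_U(W_0/W)^\alpha\le1+\int_1^\infty2y^{-1/\alpha}dy\le1+3\alpha$. Since $\bar\lambda W_0^{-\alpha}\le e^{\tilde V_A}$, it follows that $\mathbb E[\bar\lambda W^{-\alpha}]\le\mathbb E[\bar\lambda W_0^{-\alpha}]+C\alpha$.

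3. In the last term, replacing $W$ by $W_0$ costs at most $\alpha\log3$. Next, $\mathbb P_U(B\ne B_0)\le2\eta$. This follows from (25) if $|A|>\delta$, and from $|M|\le\delta(2\eta+|U|)$ otherwise. By Cauchy–Schwarz, replacing $B$ by $B_0$ costs at most
$$2\,\mathbb E\Big[\eta\Big(\log\frac1\alpha+|\tilde V_A|+\alpha\log\frac1\eta\Big)\Big]\le C\sqrt\alpha.$$

Consequently,

$$h(T\mid Y)\le\log2-\frac1\alpha\mathbb E\log W_0^{-\alpha}+\mathbb E[\bar\lambda W_0^{-\alpha}]+\mathbb E\Big[B_0\Big(\log\frac1\alpha-\tilde V_A\Big)\Big]+C\sqrt\alpha.$$

*Evaluation.* Here $W_0^{-\alpha}=\min\{e^{V_A},e^{V_Y}+\tau\}$, and its logarithm is 1-Lipschitz in each of $V_A$ and $V_Y$. By Property 2(a), we may replace $(W_0^{-\alpha},B_0,\tilde V_A)$ by $(K,1-J_0,\log\bar\lambda S_A)$ at a total cost $C\alpha$. Property 3 then gives

$$h(T\mid Y)\le\log2-\frac{f_\tau-\gamma_{\rm E}}\alpha+(1-\mu)\Big(1+\gamma_{\rm E}+\log\frac1\alpha\Big)+Q(\mu)+C\sqrt\alpha.$$

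Insert this bound, (22), (23) and Property 2(b) into (21). The terms in $\log(1/\alpha)$ cancel, and (12) follows with $\varepsilon(\alpha)=C\sqrt\alpha+|h(V_X)-1-\gamma_{\rm E}|$. ∎

**Lemma 2 (Revealing $J$).** *Inequality (13) holds for every encoder $T$.*

*Proof.* The indicator $J$ is a function of $(X,Y)$, and $\mathbb E[J\mid X]=\mu$. It is therefore independent of $(X,T)$, and

$$I(Y;T)=\mu I(Y;T\mid J=1)+(1-\mu)I(Y;T\mid J=0)-H(J\mid Y)+H(J\mid Y,T).$$

The chain $Y\to X\to T$ remains Markov given $J$. Hence $I(Y;T\mid J=1)\le I(X;T)$ and $I(Y;T\mid J=0)\le I(X;Y\mid J=0)$.

Given $J=0$, the joint density of $(X,Y)$ is $(1-J)p_{XY}/(1-\mu)$. Its marginals are $p_X$ and $(1-\pi)p_Y/(1-\mu)$. Thus

$$(1-\mu)I(X;Y\mid J=0)=\mathbb E[(1-J)\,\imath(X;Y)]-\mathbb E[(1-\pi)\log(1-\pi)].$$

Subtracting $H(J\mid Y)=-\mathbb E[\pi\log\pi+(1-\pi)\log(1-\pi)]$ completes the proof. ∎

**Lemma 3 (The leading term).** *Inequality (14) holds for all $\lambda\in(0,1)$ and $\mu\in(0,\lambda)$.*

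*Proof.* By the definition of $J$,

$$\mathbb E[(1-J)D]\le\mathbb E[(1-J)D_+]=\int_0^\infty\mathbb E\big(\mathbb P(D>u\mid X)-\mu\big)_+du.$$

Moreover,

$$p_X(x)\,\mathbb P(D>u\mid X=x)=\int_{|a|<e^{-u/\alpha}|x|}p_A(a)\,p_Y(x-a)\,da.$$

*Removing the shift.* Replace $p_Y(x-a)$ by $p_Y(x)$. After integration in $u$ and $x$, the cost is at most

$$\alpha\iint_{|a|<|x|}p_A(a)\,\big(p_Y(x-a)-p_Y(x)\big)_+\log\Big|\frac xa\Big|\,da\,dx.$$

Use $p_A(a)\le C\alpha/|a|$ and substitute $a=\theta x$. Since $p_Y$ is nonincreasing in $|x|$, only $\theta\in(0,1)$ contributes. For such $\theta$,

$$\int\big(p_Y((1-\theta)x)-p_Y(x)\big)_+dx=\frac\theta{1-\theta}.$$

The cost is thus at most $C\alpha^2\int_0^1\frac{\log(1/\theta)}{1-\theta}\,d\theta\le C\alpha^2$.

Put $L=\log(1/\bar\lambda)$, $a_\alpha(v)=g_\alpha(v+\log\lambda)$ and $\bar G_\alpha(w)=\int_w^\infty g_\alpha$. Changing variables to $v=-\alpha\log|x|$, we obtain $\mathbb E[(1-J)D]\le\Psi_\alpha+C\alpha^2$, where

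$$\Psi_\alpha=\int_0^\infty\!\!\int_{\mathbb R}\big(a_\alpha(v)\,\bar G_\alpha(v+u-L)-\mu g_\alpha(v)\big)_+\,dv\,du.$$

At $\alpha=0$, the substitution $w=S(e^u-1)$ and Property 3 give

$$\Psi_0=\mathbb E\int_0^\infty\big(\lambda e^{-\bar\lambda S(e^u-1)}-\mu\big)_+du=\mathbb E\int_0^\tau\frac{\lambda e^{-\bar\lambda w}-\mu}{S+w}\,dw=\Lambda(\mu).$$

It remains to show that $\Psi_\alpha\le\Psi_0+C\alpha^2\log(1/\alpha)$. Property 1 gives the following bounds, the first two of which also hold at $\alpha=0$:

$$\bar G_\alpha(w)\le Ce^{-2w},\qquad\int_0^\infty\bar G_\alpha(v+u-L)\,du\le L+v_-+C,\qquad\int_{\mathbb R}|\bar G_\alpha-\bar G_0|\le C\alpha^2.$$

*The case $\bar\lambda\ge\alpha^2$.* Here $L\le2\log(1/\alpha)$. We make three successive replacements in $\Psi_\alpha$.

1. Replacing $\bar G_\alpha$ by $\bar G_0$ costs at most $C\alpha^2$.

2. Replacing $a_\alpha$ by $a_0$ costs at most $C\alpha^2\int\omega(v+\log\lambda)(L+v_-+C)\,dv$. This is at most $C\alpha^2(1+L)$, because $v_-\le|v+\log\lambda|$.

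3. Let $u_0(v)=L+v_-+\log(1/\alpha)$. On $\{u\le u_0(v)\}$, replacing $\mu g_\alpha$ by $\mu g_0$ costs at most $C\alpha^2\int\omega u_0\le C\alpha^2\log(1/\alpha)$. On $\{u>u_0(v)\}$, the whole integrand is at most $a_0(v)\bar G_0(v+u-L)$, whose integral there is at most $C\alpha^2$.

*The case $\bar\lambda<\alpha^2$.* The derivative bound in Property 1 gives $|a_\alpha-g_\alpha|\le C\bar\lambda\omega$, and likewise at $\alpha=0$. Up to an error $C\bar\lambda(1+L)\le C\alpha^2\log(1/\alpha)$, the quantities $\Psi_\alpha$ and $\Psi_0$ therefore equal $\int g_\alpha\psi_\alpha$ and $\int g_0\psi_0$, where

$$\psi_\alpha(v)=\int_{v-L}^\infty(\bar G_\alpha(w)-\mu)_+\,dw.$$

Now $|\psi_\alpha-\psi_0|\le C\alpha^2$, and $\psi_0$ is 1-Lipschitz. By Property 2(a), the two integrals differ by at most $C\alpha^2$. ∎

In the last two lemmas, $\lambda$ and $\tau$ are fixed and $\alpha\to0$. We write $q_\tau(v)=\log(1+\tau e^{-v})$, which is 1-Lipschitz in $v$.

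**Lemma 4 (The limit of $J$).** *We have $\mathbb P(J\ne\mathbf 1\{D>q_\tau(V_X)\})\to0$. The vector $(V_Y,V_A,V_X,J)$ converges in law to $(\log S_Y,\log S_A,\log S,J_0)$, and $\pi(Y)$ converges in law to $e^{-\bar\lambda(S_Y+\tau)}$.*

*Proof.* Let $J^*=\mathbf 1\{D>q_\tau(V_X)\}$. Since $J$ is independent of $X$,

$$\begin{aligned}\mathbb E\big[|J^*-J|\,|D-q_\tau(V_X)|\big]&=\mathbb E\big[(J^*-J)(D-q_\tau(V_X))\big]\\&=\mathbb E[(1-J)D]-\mathbb E\min\{D,q_\tau(V_X)\}+\mu\,\mathbb Eq_\tau(V_X).\end{aligned}$$

By Lemma 3 and Properties 2(c) and 3, the right side is at most $\Lambda(\mu)-f_\tau+\mu r_\tau+o(1)=o(1)$.

The variable $D-q_\tau(V_X)$ converges in law to $\log\frac{S_A}{S+\tau}$, which has no atom at zero. Hence $\mathbb P(J\ne J^*)\to0$, and the joint convergence follows.

In particular, $J$ agrees with $\mathbf 1\{e^{V_A}>e^{V_Y}+\tau\}$ with probability tending to one. Conditioning on $Y$ and using Property 1 gives $\mathbb E\big|\pi(Y)-e^{-\bar\lambda(e^{V_Y}+\tau)}\big|\to0$. ∎

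**Lemma 5 (Nearly optimal encoders reveal $J$).** *If encoders $T=T^{(\alpha)}$ satisfy $\alpha\,\mathcal G_\mu(T)\to\Lambda(\mu)$, then $H(J\mid Y,T)\to0$.*

*Proof.* Put $a=\alpha\,\imath(X;T)$, $b=\alpha\,\imath(Y;T)$ and $c=\alpha\,\imath(X;Y)$. These are integrable because the three mutual informations are finite. By (11) and Property 2(b), $\mathbb E|c-D|\le C\alpha$.

*Step 1: the value of $b$.* A change of measure along the Markov chain gives

$$\mathbb Ee^{\imath(Y;T)-\imath(X;T)}\le\int e^{\imath(y;t)}\,dP_{XY}\,dP_T=1,\qquad\mathbb Ee^{\imath(Y;T)-\imath(X;Y)}\le\int e^{\imath(y;t)}\,dP_{XT}\,dP_Y=1.$$

Since $z_+\le e^z$, both $\mathbb E(b-a)_+$ and $\mathbb E(b-c)_+$ are at most $\alpha$. Thus $\Xi=b-Ja-(1-J)c$ satisfies $\mathbb E\,\Xi_+\le2\alpha$.

On the other hand, $J$ is independent of $(X,T)$, so Lemma 3 gives

$$\mathbb E\,\Xi=\alpha\,\mathcal G_\mu(T)-\mathbb E[(1-J)c]\ge-o(1).$$

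Hence $\mathbb E|\Xi|\to0$. Together with $\mathbb E(b-a)_+\to0$, this shows that, in probability,

$$b-Ja-(1-J)D\to0,\qquad(1-J)(D-a)_+\to0.\tag{26}$$

*Step 2: a lower bound on $a$.* Fix $\epsilon>0$. Let $\tau'=\tau e^{-\epsilon}$, and let $\mu'>\mu$ and $J'\ge J$ be the corresponding slope and indicator. The event $\mathcal E=\{J'=1,\,J=0\}$ has conditional probability $\mu'-\mu$ given $(X,T)$.

Apply Lemma 4 with $\tau'$. Outside an event of vanishing probability, $\mathcal E$ implies $D>q_{\tau'}(V_X)\ge q_\tau(V_X)-\epsilon$. By (26),

$$(\mu'-\mu)\,\mathbb P\big(a<q_\tau(V_X)-2\epsilon\big)\le\mathbb P(J=0,\ a<D-\epsilon)+o(1)\to0.\tag{27}$$

*Step 3: estimating $J$.* Let $\hat J=\mathbf 1\{b>q_\tau(V_Y)-3\epsilon\}$, which is a function of $(Y,T)$.

Since $J_0=1$ implies $S=S_Y$, Lemma 4 gives $J\,(V_X-V_Y)\to0$ in probability. By (26) and (27), $\mathbb P(J=1,\hat J=0)\to0$.

For the other error, (26) and Lemma 4 give

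$$\limsup_{\alpha\to0}\mathbb P(J=0,\hat J=1)\le\mathbb P\Big(J_0=0,\ \log\frac{S_A}S\ge\log\Big(1+\frac\tau{S_Y}\Big)-4\epsilon\Big).$$

On $\{J_0=0\}$, we have $S_A/S=\max\{1,S_A/S_Y\}<1+\tau/S_Y$ almost surely. The right side therefore tends to zero as $\epsilon\to0$. Fano's inequality gives $H(J\mid Y,T)\to0$. ∎
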